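\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Hidden Ising Ferromagnets Forget Their Boundary on Every Graph:\\
A Correlation Inequality and Its Applications to Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a ferromagnetic Ising model on an arbitrary graph whose spins are
hidden and are observed through noise. We prove that, once the observations are
known, revealing the hidden spins of a set $W$ at distance $r$ from a vertex
lowers the mean square error at that vertex by at most $2(1+\log|W|)z^{r+1}$,
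where $z<1$ is the Bhattacharyya coefficient of the noise. The bound holds at
every temperature and for all vertex degrees, and the rate $z$ is optimal. The
noise may be asymmetric and the spins may be subject to nonnegative fields. The
bound also holds for a two-layer model in which the observed spins interact
ferromagnetically.

It follows that on every infinite graph of bounded degree the posteriors of the
free and plus states are almost surely extremal, however weak the observations
are, and that optimal denoising is exponentially local at every vertex. This
extends the boundary irrelevance theorem of Yu and Polyanskiy from trees to
general graphs. The proof rests on a new correlation inequality for Ising models
whose external fields have arbitrary signs.
\end{abstract}

\section{Introduction}

The Ising model has served as a prior in Bayesian inference since the work of
Geman and Geman on image restoration (see \cite{Gem}, \cite{Ni}). A hidden
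configuration $s$ is drawn from a Gibbs measure, a noisy version $\sigma$ is
observed, and one wants to predict $s$ from $\sigma$. Herrera, Rozikov and
Velasco \cite{HRV} recently studied a two-layer Hamiltonian of this kind on a
Cayley tree. They found parameters with three translation-invariant Gibbs
measures and computed conditional probabilities of hidden spins for them. They
chose the tree because inference on general graphs is hard to control.

Their work leads to two questions. First, at low temperature distant hidden
spins carry information about a given spin. Do they still do so when the
observations are known, or is the data near a vertex enough for optimal
prediction? Second, does the answer depend on the graph being a tree?

In this paper we answer both questions for ferromagnets. Suppose that each spin
is observed through a channel $Q$, and put
$z=\sum_a\sqrt{Q(a|1)Q(a|-1)}$. Then $z<1$ unless the observation is independent
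of the spin. We show that for every finite graph, all nonnegative couplings, zero
field, every vertex $o$ and every nonempty set $W$ of vertices,
\begin{equation}\label{intro}
\E\Big[\big(\E[s_o\mid\sigma,s_W]-\E[s_o\mid\sigma]\big)^2\Big]
\le (1+\log|W|)\,z^{\,d(o,W)+1}.
\end{equation}
Nonnegative fields cost at most a factor $2$. Equality holds in (\ref{intro}) for
erasure noise on a path at zero temperature. Thus, up to the logarithm, no graph
carries hidden information further than a rigid chain does.

The decay of the left side of (\ref{intro}), when $W$ is a large sphere around
$o$, is known as \emph{boundary irrelevance}. On trees it has been studied in
connection with community detection, starting from conjectures and partial
results in \cite{KMS}, \cite{MX}, \cite{ACGP}; see also \cite{MNS}. The closest
result to ours is that of Yu and Polyanskiy \cite{YP}, who proved it at all
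temperatures for symmetric channels on regular and Poisson trees. These works
analyse the belief propagation recursion, which is not exact on graphs with
cycles. For lattice fields, Rebeschini and van Handel \cite{RvH} showed that the
posterior of a monotone field inherits mixing from the prior. We assume no
mixing: the prior may be critical, or non-extremal like the free state of a
Cayley tree at low temperature. Some special structure is needed for such a
result. Boundary irrelevance can fail for Potts spins on trees \cite{GP}, and
observing products of neighbouring spins can create a phase transition
(\cite{RvH}; see also \cite{WDN}).

The difficulty is that the posterior is an Ising model with fields of both signs,
to which most correlation inequalities do not apply. An exception is the
inequality of Ding, Song and Sun \cite{DSS}, which says that the influence of a
boundary is largest in zero field. It gives no decay when the prior is ordered.
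Our main tool is a bound on the influence by a sum over paths \emph{in which the
fields along the path are erased}. After averaging over the observations, every
erased field yields a factor $z$. The paths to all vertices of $W$ together have
bounded total weight, so neither the number of paths nor the temperature enters.
The paths are the backbones of \cite{Ai}, \cite{AF}, and one step of the proof
adapts the mixture argument of \cite{DSS}.

The paper is arranged as follows. Section 2 defines the models. Section 3 proves
the correlation inequality. In Section 4 we derive (\ref{intro}) and show that it
is sharp. We also show there that no such bound holds when the two layers have
couplings of opposite signs, which is the case emphasized in \cite{HRV}.
Section 5 treats infinite graphs and gives applications to machine learning.

\section{Preliminaries}

{\bf Graphs.} Let $G=(V,L)$ be a connected graph with distance $d$. It is finite
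except in Section 5. Fix a vertex $o\in V$ and put
$$V_r=\{x\in V: d(o,x)\le r\},\qquad W_r=\{x\in V: d(o,x)=r\}.$$
For $s\in\{\pm1\}^V$ we write $s_S$ for the restriction to $S\subset V$, and
$s_e=s_xs_y$ for an edge $e=\langle x,y\rangle$. The word ``increasing'' is used
in the weak sense. The inverse temperature is absorbed in the parameters.

\medskip
{\bf Our models.} The hidden layer has the Hamiltonian
$$H_0(s)=-\sum_{e\in L}J_es_e-\sum_{x\in V}b_xs_x,\qquad J_e\ge0,\quad b_x\ge0 .$$
We consider two kinds of observations. In each case we attach to every vertex a
number $z_x\in(0,1]$.

\emph{Model A (independent emissions).} Each $\sigma_x$ takes values in a finite
alphabet and is emitted with probabilities $Q_x(\cdot\,|s_x)>0$:
\begin{equation}\label{A}
\mu(s,\sigma)\propto e^{-H_0(s)}\prod_{x\in V}Q_x(\sigma_x|s_x),\qquad
z_x=\sum_a\sqrt{Q_x(a|1)Q_x(a|-1)}.
\end{equation}
An unobserved vertex has a one-letter alphabet and $z_x=1$.

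\emph{Model B (interacting observations).} Here $\sigma\in\{\pm1\}^A$ for a finite
set $A$, and
\begin{equation}\label{B}
\mu(s,\sigma)\propto\exp\Big(-H_0(s)+\sum_{x,a}K_{xa}s_x\sigma_a
+\sum_{\{a,a'\}}J'_{aa'}\sigma_a\sigma_{a'}+\sum_ab'_a\sigma_a\Big),
\end{equation}
where all coefficients are nonnegative. We put
$z_x=\prod_{a\in A}(\cosh K_{xa})^{-1}$.

\begin{rk}\label{rel}
The general Hamiltonian of \cite[Remark 1]{HRV} is
\begin{equation}\label{H}
H(s,\sigma)=-J_1\sum_{\langle x,y\rangle}s_xs_y
+J_2\sum_{\langle x,y\rangle}\sigma_x\sigma_y-\sum_xp(\sigma_x|s_x).
\end{equation}
\begin{itemize}
\item[1.] For $J_1\ge0$, $J_2=0$ and arbitrary $p$, it is an instance of Model A.
Indeed, write $e^{p(a|s)}=Ce^{bs}Q(a|s)$, and replace $s$ by $-s$ if $b<0$.
\item[2.] For $J_1\ge0\ge J_2$ and symmetric emission
$p(\sigma|s)=K\sigma s+{\rm const}$, it is an instance of Model B with
$z_x=1/\cosh K$ (replace $\sigma$ by $-\sigma$ if $K<0$).
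\item[3.] On a bipartite graph, such as a Cayley tree, flipping both layers on
one class of vertices changes the signs of $J_1$ and $J_2$. For symmetric
emission this covers all $J_1J_2\le0$.
\end{itemize}
\end{rk}

{\bf A common form.} Put $\theta_e=\tanh J_e$. Both models can be written as
\begin{equation}\label{form}
\mu(s,\sigma)=\pi(\sigma)\prod_{e\in L}(1+\theta_es_e)\,
\exp\Big(\sum_{x\in V}h_x(\sigma)s_x\Big).
\end{equation}
In Model A write $Q_x(a|s)=\rho_x(a)e^{\ell_x(a)s}$, where
$\rho_x(a)=\sqrt{Q_x(a|1)Q_x(a|-1)}$. Then $\pi\propto\prod_x\rho_x(\sigma_x)$ and
$h_x=b_x+\ell_x(\sigma_x)$. We order each alphabet totally so that $\ell_x$ is
increasing. In Model B we have $h_x=b_x+\sum_aK_{xa}\sigma_a$. In both cases $h_x$
is increasing in $\sigma$.

\medskip
{\bf Notation.} Expectation under $\mu$ is denoted by $\E$. For $S\subset V$ put
$$m_S=\E[s_o\mid\sigma,s_S],\qquad q(S)=\E[m_S^2].$$
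Thus $1-q(S)$ is the least mean square error in predicting $s_o$ from
$(\sigma,s_S)$, and $\E[(m_{S'}-m_S)^2]=q(S')-q(S)$ for $S\subset S'$. Define
$$\zeta(o,w)=\max_P\prod_{x\in P}z_x,\qquad \zeta(o,W)=\max_{w\in W}\zeta(o,w),$$
where $P$ runs over the self-avoiding paths from $o$ to $w$, endpoints included.
If all $z_x\le z$, then $\zeta(o,W)\le z^{d(o,W)+1}$.

We use two classical facts about finite ferromagnetic Ising models
\cite[Chapter 3]{FV}. The FKG inequality says that, for arbitrary fields,
increasing functions are positively correlated. It implies that the mean of a
spin is increasing in the fields and in the spins on which we condition. In
particular $m_S$ is increasing in $(\sigma,s_S)$. The first Griffiths inequality
implies that every spin has a nonnegative mean when the fields are nonnegative.

\section{A correlation inequality for fields of arbitrary signs}

There are no observations in this section. Let $X$ be a finite set and $F$ a set
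of edges on $X$, with weights $\theta_e\in[0,1]$. Fix a total order on the edges.
For $g\in\mathbb R^X$, a nonempty set $B\subset X$ and $\epsilon=\pm1$, put
$$Z_B^\epsilon(F,g)=\sum_{s\in\{\pm1\}^X:\ s_B\equiv\epsilon}\ 
\prod_{e\in F}(1+\theta_es_e)\exp\Big(\sum_{x\in X}g_xs_x\Big).$$
This number is positive, because the constant configuration contributes. Let
$\langle\cdot\rangle^\epsilon$ be the corresponding normalized average, and define
$$N_B(F,g)=\sqrt{Z_B^+(F,g)Z_B^-(F,g)},\qquad
D_B(F,g,x)=N_B(F,g)\,\frac{\langle s_x\rangle^+-\langle s_x\rangle^-}2 .$$

\begin{defn}
A walker starts at $x\in X$ and stops as soon as it is in $B$. At a vertex
outside $B$ it deletes the first remaining edge incident to that vertex, and then
either stays or crosses that edge. If no such edge remains, it is discarded. A
\emph{run from $x$ to $B$} is a sequence of choices that ends in $B$.

For a run $\gamma$, let $\theta^\gamma$ be the product of $\theta_e$ over the
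crossed edges, $F_\gamma$ the set of remaining edges, and $U_\gamma$ the set of
visited vertices outside $B$. Let $g^\gamma$ be equal to $0$ on $U_\gamma$ and to
$g$ elsewhere. Put
$$R_B(F,g,x)=\sum_{\gamma:\,x\to B}\theta^\gamma N_B(F_\gamma,g^\gamma).$$
\end{defn}

If $x\in B$, then $R_B(F,g,x)=N_B(F,g)$. If $x\notin B$ and
$f=\langle x,y\rangle$ is the first edge of $F$ at $x$, then
\begin{equation}\label{rec}
R_B(F,g,x)=R_B(F-f,g^x,x)+\theta_fR_B(F-f,g^x,y),
\end{equation}
where $g^x$ is $g$ with the value at $x$ replaced by $0$.

\begin{lemma}\label{R}
\begin{itemize}
\item[(a)] If $x\notin B$, then $R_B(F,g,x)$ does not depend on $g_x$.
\item[(b)] For each $e\in F$, $R_B(F,g,x)$ is a concave function of
$\theta_e\in[0,1]$. Its value at $\theta_e=0$ is $R_B(F-e,g,x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Every $U_\gamma$ contains $x$.

(b) If $e\notin F_\gamma$, the term of $\gamma$ is affine in $\theta_e$. If
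$e\in F_\gamma$, it is a constant times the geometric mean of two positive affine
functions, so it is concave. When $\theta_e=0$, the runs that cross $e$ contribute
nothing. The other runs correspond bijectively to the runs in $F-e$, with the
same terms.
\end{proof}

\begin{thm}\label{path}
For all $F$, $B$, $x$ and all fields $g\in\mathbb R^X$,
\begin{equation}\label{DR}
D_B(F,g,x)\le R_B(F,g,x).
\end{equation}
\end{thm}

\begin{proof}
If $x\in B$, both sides equal $N_B(F,g)$. If $x\notin B$ and no edge joins $B$ to
its complement, the left side is $0$. This covers $F=\emptyset$. Let $n\ge1$ and
assume that (\ref{DR}) holds, for all choices of the other data, whenever there
are fewer than $n$ edges.

\medskip
{\sl Step 1. Optimizing the field at $x$.} Let $|F|<n$ and $x\notin B$. Let
$Z^\epsilon_\delta$ be the part of $Z_B^\epsilon(F,g)$ with $s_x=\delta$, and put
$$S_+=\sqrt{Z^+_+Z^-_-}>0,\qquad S_-=\sqrt{Z^+_-Z^-_+}.$$
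These two numbers do not depend on $g_x$. With $N=N_B(F,g)$ we have
$$D_B(F,g,x)=\frac{S_+^2-S_-^2}{N},\qquad
N^2=S_+^2+S_-^2+Z^+_+Z^-_++Z^+_-Z^-_- .$$
The last two summands have product $S_+^2S_-^2$, and adding $t$ to $g_x$
multiplies them by $e^{2t}$ and $e^{-2t}$. Hence the infimum of $N$ over $g_x$ is
$S_++S_-$. The induction hypothesis and Lemma \ref{R}(a) give
\begin{equation}\label{SS}
R_B(F,g,x)\ge S_+-S_-,\qquad N_B(F,g)\ge S_++S_- .
\end{equation}

{\sl Step 2. A rigid edge.} Let $|F|\le n$, and suppose that $x\notin B$ is joined
to $B$ by an edge $e\in F$ with $\theta_e=1$. We claim that
\begin{equation}\label{rigid}
R_B(F,g,x)\ge N_B(F,g).
\end{equation}
The edge $e$ forces $s_x=\epsilon$ in $Z_B^\epsilon(F,g)$. So neither side depends
on $g_x$, and we may take $g_x=0$. Let $f=\langle x,y\rangle$ be the first edge at
$x$.

{\it Case $f=e$.} Use (\ref{rec}), and then (\ref{SS}) for $F-e$:
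$$R_B(F,g,x)=R_B(F-e,g,x)+N_B(F-e,g)\ge2S_+=N_B(F,g).$$

{\it Case $f\ne e$.} Let $u_\epsilon=\langle s_y\rangle^\epsilon$, computed for
$F-f$. Since $e\in F-f$, we have $D_B(F-f,g,x)=N_B(F-f,g)$ and
$Z^\epsilon_B(F,g)=(1+\epsilon\theta_fu_\epsilon)Z_B^\epsilon(F-f,g)$. By
(\ref{rec}), the induction hypothesis and the arithmetic-geometric mean
inequality,
\begin{align*}
R_B(F,g,x)&\ge N_B(F-f,g)\Big(1+\theta_f\frac{u_+-u_-}2\Big)\\
&\ge N_B(F-f,g)\sqrt{(1+\theta_fu_+)(1-\theta_fu_-)}=N_B(F,g).
\end{align*}
This proves (\ref{rigid}).

\medskip
{\sl Step 3. A common mixture.} Now let $|F|=n$ and $x\notin B$. Choose an edge
$e$ joining a vertex $v\notin B$ to $B$; the case $v=x$ is allowed. Put
$\theta=\theta_e$ and $C=B\cup\{v\}$. For every real $t$,
\begin{equation}\label{split}
1+\theta\epsilon s_v=(1-\theta)e^{\epsilon t}e^{ts_v}
+c_\epsilon\mathbf 1\{s_v=\epsilon\},\qquad
c_\epsilon=1+\theta-(1-\theta)e^{2\epsilon t}.
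\end{equation}
Write $\tilde g$ for $g$ with $t$ added at $v$. Then (\ref{split}) gives
\begin{equation}\label{Zsplit}
Z_B^\epsilon(F,g)=(1-\theta)e^{\epsilon t}Z_B^\epsilon(F-e,\tilde g)
+c_\epsilon Z_C^\epsilon(F-e,g).
\end{equation}
We choose $t$ so that $c_+,c_-\ge0$ and
$$\frac{c_+Z_C^+(F-e,g)}{Z_B^+(F,g)}=\frac{c_-Z_C^-(F-e,g)}{Z_B^-(F,g)}=:\lambda .$$
If $\theta\in\{0,1\}$, take $t=0$; then $\lambda=\theta$. Otherwise, as $t$ runs
from $-\operatorname{artanh}\theta$ to $\operatorname{artanh}\theta$, the number
$c_+$ decreases to $0$ and $c_-$ increases from $0$. So a suitable $t$ exists by
continuity. Note that
\begin{equation}\label{c}
c:=\sqrt{c_+c_-}\le\frac{c_++c_-}2=1+\theta-(1-\theta)\cosh2t\le2\theta .
\end{equation}

By (\ref{split}), the probability measure belonging to $Z_B^\epsilon(F,g)$ is a
mixture of those belonging to $Z_B^\epsilon(F-e,\tilde g)$ and
$Z_C^\epsilon(F-e,g)$. The weights are $1-\lambda$ and $\lambda$ for \emph{both}
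values of $\epsilon$. Taking geometric means over $\epsilon$ of the two summands
in (\ref{Zsplit}) separately, we get
$$(1-\lambda)N_B(F,g)=(1-\theta)N_B(F-e,\tilde g),\qquad
\lambda N_B(F,g)=c\,N_C(F-e,g).$$
Therefore
$$D_B(F,g,x)=(1-\theta)D_B(F-e,\tilde g,x)+c\,D_C(F-e,g,x).$$
By the induction hypothesis it remains to prove that
\begin{equation}\label{Rsplit}
R_B(F,g,x)\ge(1-\theta)R_B(F-e,\tilde g,x)+c\,R_C(F-e,g,x).
\end{equation}

{\sl Step 4. Comparison of the runs.} Cut every run at its first visit to $C$.
Both ends of $e$ lie in $C$, so $e$ is not examined before that time. Thus the
runs $\gamma$ from $x$ to $C$ are the same for $F$ and for $F-e$. Moreover
$e\in F_\gamma$ and $v\notin U_\gamma$. Each of the three terms of (\ref{Rsplit}) is
a sum over these runs with coefficients $\theta^\gamma$. It suffices to show, for
each such run with endpoint $y\in C$, that
\begin{equation}\label{term}
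R_B(F_\gamma,g^\gamma,y)\ge(1-\theta)R_B(F_\gamma-e,\tilde g^\gamma,y)
+c\,N_C(F_\gamma-e,g^\gamma).
\end{equation}

{\it Case $y\in B$.} Here $R_B=N_B$ on both sides. The identity (\ref{Zsplit})
holds for $(F_\gamma,g^\gamma)$ with the same $t$ and $c_\pm$. So (\ref{term}) is
the Cauchy--Schwarz inequality
$$\sqrt{(\alpha_++\beta_+)(\alpha_-+\beta_-)}
\ge\sqrt{\alpha_+\alpha_-}+\sqrt{\beta_+\beta_-}.$$

{\it Case $y=v$.} By Lemma \ref{R}(b), the left side of (\ref{term}) is at least
$1-\theta$ times its value at $\theta_e=0$, plus $\theta$ times its value at
$\theta_e=1$. The first value is $R_B(F_\gamma-e,g^\gamma,v)$, which equals
$R_B(F_\gamma-e,\tilde g^\gamma,v)$ by Lemma \ref{R}(a). By (\ref{rigid}), the
second value is at least
$$N_B(F_\gamma,g^\gamma)\big|_{\theta_e=1}=2N_C(F_\gamma-e,g^\gamma).$$
Now (\ref{term}) follows from (\ref{c}). This completes the proof.
\end{proof}

\begin{rk}
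Take $B=\{y\}$ and let $Z=Z_B^++Z_B^-$ be the full partition function. The
covariance of $s_x$ and $s_y$ equals $4N_BD_B/Z^2$, and $2N_B\le Z$. So
Theorem \ref{path} gives
$$\langle s_xs_y\rangle-\langle s_x\rangle\langle s_y\rangle
\le\sum_{\gamma:\,x\to y}\theta^\gamma\,\frac{Z(F_\gamma,g^\gamma)}{Z(F,g)} .$$
For $g=0$ this is an equality, the backbone expansion of \cite{Ai}. For
nonnegative fields, backbone bounds go back to \cite{AF}. Here the signs of the
fields are unrestricted. The idea in Step 3, to shift one field so that two
measures split with the same weights, comes from \cite{DSS}.
\end{rk}

\section{Exponential boundary irrelevance}

We return to Models A and B. The following theorem bounds the combined effect of
the spins of a set $S$ on $s_o$, with exponentially large weights on the distant
ones.

\begin{thm}\label{master}
Let $S\subset V$, and let $\phi=\phi(\sigma,s_S)$ be nonnegative and increasing.
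Then
\begin{equation}\label{M}
\sum_{w\in S}\frac{\E\big[\Cov(s_o,\phi\mid\sigma,s_{S\setminus\{w\}})\big]}
{\zeta(o,w)}\le\E[s_o\phi].
\end{equation}
\end{thm}

\begin{proof}
Attach to each $w\in S$ a new vertex $w'$ by an edge with $\theta=1$. Let $S'$ be
the set of new vertices, $X=V\cup S'$, and $\bar L$ the enlarged set of edges,
ordered arbitrarily. The new edges force $s_{w'}=s_w$. After dividing $\pi$ by
$2^{|S|}$, formula (\ref{form}) with $\bar L$ in place of $L$ describes the same
model. We regard $\phi$ as a function of $(\sigma,s_{S'})$. For $F\subset\bar L$,
$U\subset V$ and $x\in X$ put
$$T(F,U,x)=\sum_\sigma\sum_{s\in\{\pm1\}^X}s_x\,\phi(\sigma,s_{S'})\,\pi(\sigma)
\prod_{e\in F}(1+\theta_es_e)\exp\Big(\sum_{y\in V\setminus U}h_y(\sigma)s_y\Big).$$
Then $T(\bar L,\emptyset,o)=\E[s_o\phi]$.

\medskip
{\sl Step 1. Erasing one observation.} We claim that
\begin{equation}\label{erase}
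T(F,U,x)\ge z_x^{-1}\,T(F,U\cup\{x\},x),\qquad x\in V\setminus U .
\end{equation}
We have $s_xe^{b_xs_x}\ge s_x$, and all other factors in $T(F,U,x)$ are
nonnegative. So we may first replace $b_x$ by $0$.

{\it Case of Model A.} Fix $s$ and all observations except $\sigma_x=a$. Both
$\phi$ and $\ell_x$ are increasing in $a$, and
$\sum_a\rho_x(a)e^{\pm\ell_x(a)}=1$. Chebyshev's sum inequality for the probability
vector $\rho_x/z_x$ gives, for both values of $s_x$,
$$s_x\sum_a\rho_x(a)e^{\ell_x(a)s_x}\phi(a)\ge z_x^{-1}s_x\sum_a\rho_x(a)\phi(a).$$
Multiplying by the remaining factors and summing, we get (\ref{erase}).

{\it Case of Model B.} Remove the factors $e^{K_{xa}\sigma_as_x}$ one at a time,
using
$$s_xe^{K_{xa}\sigma_as_x}=s_x\cosh K_{xa}+\sigma_a\sinh K_{xa}.$$
The second summand contributes a nonnegative multiple of the mean of
$\sigma_a\phi$ in a ferromagnetic Ising model on $X\cup A$ with nonnegative fields
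(vertices joined by an edge with $\theta=1$ are identified). By the FKG and
Griffiths inequalities,
$\langle\sigma_a\phi\rangle\ge\langle\sigma_a\rangle\langle\phi\rangle\ge0$ in that
model. Dropping these contributions gives (\ref{erase}).

\medskip
{\sl Step 2. A lower bound for the right side of (\ref{M}).} For
$e=\langle x,y\rangle\in F$, the identity $s_x(1+\theta_es_e)=s_x+\theta_es_y$ gives
\begin{equation}\label{edge}
T(F,U,x)=T(F-e,U,x)+\theta_eT(F-e,U,y).
\end{equation}
If $x\in U$ and $F$ has no edge at $x$, then summation over $s_x$ gives
$T(F,U,x)=0$. Start from $T(\bar L,\emptyset,o)$ and follow the walker until it
reaches $S'$. Apply (\ref{erase}) at each first visit to a vertex of $V$, and
(\ref{edge}) at each deletion of an edge. All coefficients are nonnegative, so
\begin{equation}\label{low}
\E[s_o\phi]\ge\sum_{w\in S}\ \sum_{\gamma:\,o\to w'}\theta^\gamma
\Big(\prod_{x\in U_\gamma}z_x^{-1}\Big)T(F_\gamma,U_\gamma,w').
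\end{equation}
A walker that enters a vertex of $S'$ cannot leave it. Hence the inner sum is over
exactly the runs from $o$ to $B=\{w'\}$.

Fix $w$, and let $\eta$ denote the configuration on $S'\setminus\{w'\}$. Let
$\nabla_w\phi(\sigma,\eta)\ge0$ be the increase of $\phi$ when $s_{w'}$ changes from
$-1$ to $1$. The vertex $w'$ is isolated in $F_\gamma$. Therefore
\begin{equation}\label{end}
T(F_\gamma,U_\gamma,w')=\sum_{\sigma,\eta}\pi(\sigma)N_\gamma(\sigma,\eta)
\nabla_w\phi(\sigma,\eta)\ge0,
\end{equation}
where, with the spins of $S'\setminus\{w'\}$ fixed to $\eta$,
$$N_\gamma(\sigma,\eta)=\sum_{s\in\{\pm1\}^V}\prod_{e\in F_\gamma}(1+\theta_es_e)
\exp\Big(\sum_{y\in V\setminus U_\gamma}h_y(\sigma)s_y\Big).$$
The set $U_\gamma$ contains a self-avoiding path from $o$ to $w$, so
$\prod_{x\in U_\gamma}z_x\le\zeta(o,w)$. From (\ref{low}) and (\ref{end}) we obtain
\begin{equation}\label{low2}
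\E[s_o\phi]\ge\sum_{w\in S}\frac1{\zeta(o,w)}\sum_{\sigma,\eta}\pi(\sigma)
\nabla_w\phi(\sigma,\eta)\sum_{\gamma:\,o\to w'}\theta^\gamma N_\gamma(\sigma,\eta).
\end{equation}

{\sl Step 3. An upper bound for the left side of (\ref{M}).} Fix $w$, $\sigma$ and
$\eta$. Write the probability of $(\sigma,\eta,s_{w'}=\epsilon)$ as
$\pi(\sigma)Z^\epsilon$. It is positive, since $\theta_e<1$ for $e\in L$. Let
$u_\epsilon$ be the conditional mean of $s_o$ on this event; then $u_+\ge u_-$.

Apply Theorem \ref{path} with $B=\{w'\}$ and with the field equal to $h(\sigma)$
on $V$, to $0$ at $w'$, and to $M\eta$ on $S'\setminus\{w'\}$. No run to $w'$
visits $S'\setminus\{w'\}$, so the fields there are never erased. Dividing by
$e^{M(|S|-1)}$ and letting $M\to\infty$, we get
\begin{equation}\label{up}
\sqrt{Z^+Z^-}\ \frac{u_+-u_-}2\le
\sum_{\gamma:\,o\to w'}\theta^\gamma N_\gamma(\sigma,\eta).
\end{equation}
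Given $(\sigma,\eta)$, the function $\phi$ depends only on $s_{w'}$. Hence
$$\E\big[\Cov(s_o,\phi\mid\sigma,s_{S\setminus\{w\}})\big]
=\sum_{\sigma,\eta}\pi(\sigma)\,\frac{2Z^+Z^-}{Z^++Z^-}\cdot\frac{u_+-u_-}2\,
\nabla_w\phi(\sigma,\eta).$$
The harmonic mean of $Z^+$ and $Z^-$ is at most their geometric mean. So
(\ref{up}) and (\ref{low2}) imply (\ref{M}).
\end{proof}

We now prove the main result. Note that $1\le1+\E s_o\le2$, and that $\E s_o=0$
when all the fields $b_x$, $b'_a$ vanish.

\begin{thm}\label{main}
In Models A and B, for every $\Lambda\subset V$ and every nonempty $W\subset V$,
\begin{equation}\label{BI}
\E\big[(m_{\Lambda\cup W}-m_\Lambda)^2\big]\le(1+\E s_o)(1+\log|W|)\,\zeta(o,W).
\end{equation}
Moreover, for every $w\in V$,
\begin{equation}\label{cov}
0\le\E\big[\Cov(s_o,s_w\mid\sigma)\big]\le\big(\E s_o+\E[s_os_w]\big)\,\zeta(o,w).
\end{equation}
\end{thm}

\begin{proof}
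The upper bound in (\ref{cov}) is Theorem \ref{master} with $S=\{w\}$ and
$\phi=1+s_w$. The lower bound is the FKG inequality.

Next take $\phi=1+m_S$. The conditional covariance in (\ref{M}) is then the
conditional variance of $m_S$, and $\E[s_om_S]=q(S)$. Thus
\begin{equation}\label{q}
\sum_{w\in S}\frac{q(S)-q(S\setminus\{w\})}{\zeta(o,w)}\le\E s_o+q(S)\le1+\E s_o ,
\end{equation}
and every summand is nonnegative. In proving (\ref{BI}) we may assume that $W$ is
disjoint from $\Lambda$. Let $q_j$ be the average of $q(\Lambda\cup Y)$ over the
$j$-element subsets $Y$ of $W$. Apply (\ref{q}) to $S=\Lambda\cup Y$, keep only the
summands with $w\in Y$, and average over $Y$. This gives
$$j\,(q_j-q_{j-1})\le(1+\E s_o)\,\zeta(o,W),\qquad 1\le j\le|W|.$$
The left side of (\ref{BI}) is $q_{|W|}-q_0$, and
$\sum_{j\le|W|}1/j\le1+\log|W|$.
\end{proof}

\begin{rk}\label{ext}
On a finite space, $q(S)$ is a continuous function of the joint law: it is a sum
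of terms $(p_+-p_-)^2/(p_++p_-)$. So (\ref{BI}) extends to infinite couplings and
to channels with zero entries. In Model A it also extends to real-valued
observations. To see this, apply it to finer and finer finite partitions, along
which both the conditional expectations and the numbers $z_x$ converge. For
$\sigma_x=\sqrt t\,s_x+\xi_x$ with standard Gaussian $\xi_x$, one has
$z_x=e^{-t/2}$.
\end{rk}

\subsection{Case: a rigid chain}

Let $G$ be a path with $n$ vertices and endpoints $o$ and $w$. Take Model A with
$b_x=0$ and $J_e=\infty$. All hidden spins are equal, so $m_{\{w\}}=s_o$.

\begin{pro}
If each spin is erased with probability $z$ and revealed otherwise, then
(\ref{BI}) is an equality for $\Lambda=\emptyset$, $W=\{w\}$. If each spin is
flipped with probability $\varepsilon\in(0,1)$ and $n$ is even, then the left side
of (\ref{BI}) is at least $\zeta(o,w)/\sqrt{2n}$.
\end{pro}

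\begin{proof}
In the first case $z_x=z$. The posterior variance of $s_o$ is $1$ if all $n$ spins
are erased and $0$ otherwise, so both sides equal $z^n$. In the second case
$z_x=z=2\sqrt{\varepsilon(1-\varepsilon)}$. The posterior variance is $1$ when
exactly half of the spins are flipped. This has probability
$\binom n{n/2}2^{-n}z^n\ge z^n/\sqrt{2n}$.
\end{proof}

Thus the exponential rate in Theorem \ref{main} is optimal. The second example
also shows that no such bound can hold for each fixed $\sigma$. We do not know
whether the factor $\log|W|$ is needed.

\subsection{Case: competing layers}

Theorem \ref{main} does not cover the choice $J_1=J_2=J>0$ in (\ref{H}), where the
observed layer is antiferromagnetic. For that choice there is no decay that is
uniform in the temperature.

\begin{pro}
Let $G$ be a path with an even number of vertices and endpoints $o$ and $w$.
Consider (\ref{H}) with $J_1=J_2=J$ and $p(\sigma|s)=K\sigma s$. For every fixed
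$K$,
$$\lim_{J\to\infty}\E\big[(m_{\{w\}}-m_\emptyset)^2\big]=1 .$$
\end{pro}

\begin{proof}
As $J\to\infty$, the measure concentrates on the four configurations in which $s$
is constant and $\sigma$ alternates. The emission term vanishes on all four, so
the limit is uniform on them. In the limit $s_o=s_w$ is independent of $\sigma$.
The claim follows from the continuity noted in Remark \ref{ext}.
\end{proof}

\section{Consequences for Gibbs measures and for machine learning}

\subsection{Extremality of the posterior}

Let $G$ be finite or infinite, with all degrees at most $k+1$. The Cayley tree of
order $k$ is one example. Consider Model A, or the two-layer form of Model B. In
the latter, $A$ is a copy of $V$, the spin $s_x$ is coupled only to the observation
$\sigma_x$, and $J'$ is supported on the edges of $G$. Assume that $z_x\le z<1$ for
all $x$.

If $G$ is infinite, let $\mu$ be any weak limit of the finite-volume measures with
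free boundary condition, or with plus boundary condition. The plus condition only
adds nonnegative fields. When there are no fields, the minus state is covered by
symmetry. Let $\mathcal G_r$ be the $\sigma$-field generated by all the
observations and all the hidden spins outside $V_{r-1}$.

\begin{thm}\label{inf}
For every $o\in V$ and $r\ge1$,
\begin{equation}\label{loc}
\E\Big[\big(\E[s_o\mid\mathcal G_r]-\E[s_o\mid\sigma_{V_r}]\big)^2\Big]
\le\delta_r:=2\big(1+r\log(k+1)\big)z^{r+1}.
\end{equation}
If $G$ is infinite, then for almost every $\sigma$ the posterior
$\mu(\cdot\mid\sigma)$ is trivial on the tail $\sigma$-field of the hidden layer.
That is, it is an extremal Gibbs measure of the Ising model with fields
$h(\sigma)$.
\end{thm}

\begin{proof}
We may assume $W_r\neq\emptyset$, since otherwise the left side of (\ref{loc})
vanishes. Let $0\le j<r$, $x\in V_j$ and $\Lambda\subset V_j$.

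Work first in a finite volume containing $V_r$, and treat the observations outside
$V_r$ as unobserved. In Model A, give them one-letter alphabets. In Model B, add
them to the hidden graph; the result is again of the form (\ref{B}). The hidden
neighbours of the vertices of $V_{r-1}$ do not change. So every path from $x$ to
$W_r$ contains at least $r-j+1$ vertices of $V_r$. Since $|W_r|\le(k+1)^r$,
Theorem \ref{main} gives
\begin{equation}\label{ball}
\E\Big[\big(\E[s_x\mid\sigma_{V_r},s_{\Lambda\cup W_r}]
-\E[s_x\mid\sigma_{V_r},s_\Lambda]\big)^2\Big]\le z^{-j}\delta_r .
\end{equation}
The left side is a continuous function of the marginal on $V_r$, so (\ref{ball})
holds for $\mu$ as well. By the Markov property, the conditional law of
$s_{V_{r-1}}$ given $\mathcal G_r$ depends only on $(\sigma_{V_r},s_{W_r})$. Taking
$j=0$ and $\Lambda=\emptyset$ gives (\ref{loc}).

Now fix $j$ and enumerate $V_j$ as $x_1,\dots,x_n$. Couple the conditional laws of
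$s_{V_j}$ given $\mathcal G_r$ and given $\sigma_{V_r}$ one spin at a time, using
(\ref{ball}) with $x=x_i$ and $\Lambda=\{x_1,\dots,x_{i-1}\}$. This shows that their
expected total variation distance is at most $\frac n2\sqrt{z^{-j}\delta_r}$, which
tends to $0$. By martingale convergence, for every cylinder event $C$ of the
hidden layer,
$$\E\big|\mu(C\mid\mathcal G_r)-\mu(C\mid\sigma)\big|\to0\qquad(r\to\infty).$$
For almost every $\sigma$, $\mu(C\mid\mathcal G_r)$ is the conditional probability
of $C$ under $\mu(\cdot\mid\sigma)$ given $s_{V\setminus V_{r-1}}$. Its distance from
$\mu(C\mid\sigma)$ in $L^1(\mu(\cdot\mid\sigma))$ is nonincreasing in $r$, so it tends
to $0$ almost surely. There are countably many cylinder events. Hence, for almost
every $\sigma$, each tail event is independent of all of them under the posterior,
and is therefore trivial. Tail triviality is equivalent to extremality
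\cite[Theorem 7.7]{Ge}.
\end{proof}

\begin{rk}
In particular, every tail event of the hidden layer is almost surely determined by
the observations, however noisy they are. For the free state of a Cayley tree at
low temperature the tail $\sigma$-field is far from trivial (see \cite{EKPS}). The
theorem gives the same conclusion, with the same rate, on hyperbolic lattices, on
products of trees with $\mathbb Z^d$, and on $\mathbb Z^d$ at and away from the
critical point.
\end{rk}

\subsection{The value of additional labels}

Return to a finite graph and assume that all the fields $b_x$, $b'_a$ vanish. Fix a
nonempty set $W\subset V$. Reveal the hidden spin of each vertex of $W$
independently with probability $\lambda$, and let $Y$ be the set of revealed
vertices. Let $\bar q(\lambda)$ be the mean of $q(Y)$.

\begin{pro}\label{labels}
For $0<\lambda\le1$,
$$0\le\lambda\,\bar q\,'(\lambda)\le\zeta(o,W)\,\bar q(\lambda).$$
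In particular $\bar q(\lambda)/\lambda$ is nonincreasing, even if there are no
noisy observations at all.
\end{pro}

\begin{proof}
Differentiating the product measure shows that $\lambda\bar q\,'(\lambda)$ is the
mean of $\sum_{w\in Y}(q(Y)-q(Y\setminus\{w\}))$. Apply the first inequality of
(\ref{q}) with $\E s_o=0$. The last assertion follows from $\zeta(o,W)\le1$.
\end{proof}

For trees, inequalities of a similar kind were obtained by channel comparison in
\cite{EKPS} and \cite{YP}.

\subsection{Applications to machine learning}

The results apply to the three tasks proposed in \cite{HRV}, and the graph need not
be a tree.

\begin{itemize}
\item \emph{Denoising.} Predict $s_o$ by the sign of $\E[s_o\mid\sigma_{V_r}]$. By
(\ref{loc}), the error probability exceeds that of the best rule by at most
$\frac12\sqrt{\delta_r}$, even if the competing rule knows every observation and
every hidden spin at distance $r$ or more. For fixed $z$ and $k$, a window of
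radius $O(\log(1/\delta))$ therefore gives accuracy $\delta$ at each vertex and at
every temperature. The predictor uses the true marginal of the model on $V_r$. We
make no claim about the cost of computing it.

\item \emph{Weakly supervised learning.} By (\ref{BI}), exact labels at distance
$r$ or more are of almost no use for predicting $s_o$, unless their number is
doubly exponential in $r$. By Proposition \ref{labels}, in zero field a random
fraction $\lambda$ of the labels explains at least a fraction $\lambda$ of the
variance explained by all of them. Also $\bar q\,'(\lambda)\le1/\lambda$. So along
any sequence of graphs, the mean square error cannot develop a jump at a positive
label density.

\item \emph{Anomaly detection.} In Model A a natural score at $o$ is the
probability of the observed letter given all the other observations. For each
letter $a$, this probability is an affine function of
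$\E[s_o\mid\sigma_{V\setminus\{o\}}]$ with slope at most $1/2$ in absolute value.
Repeating the proof of (\ref{loc}) with a one-letter alphabet at $o$ gives
$$\E\Big[\big(\mu(\sigma_o=a\mid\sigma_{V\setminus\{o\}})
-\mu(\sigma_o=a\mid\sigma_{V_r\setminus\{o\}})\big)^2\Big]\le\frac{\delta_r}{4z}.$$
Thus the observed layer is exponentially close to a Markov field in mean square.
This holds even for the free state of a Cayley tree at low temperature and strong
noise, where every observed configuration is a point of discontinuity of the
conditional probabilities \cite{En}.
\end{itemize}

\section*{Data availability statement}
No data were used or produced in this work.

\end{document}
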